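# Persistent Reductions for All Convex M-Estimators: A Quarter-Power Law and a Threshold at $\log p=n^{1/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A persistent reduction, in the sense of Jalali, reads only the data of a regularized regression problem and discards features whose coefficients vanish in all optimal solutions for all losses in a class. We determine how far such reductions can go in $\ell_1$-regularized regression with $n$ samples and $p$ features, for the class of all permutation-invariant convex losses of the residual, at all regularization levels. We give a procedure based on linear programming that is exact on every full-rank input. When a design and a signal of the usual scale are perturbed by Gaussian noise, it keeps $\exp(O((n\log p)^{1/4}\log n))$ features. The exponent is optimal up to logarithmic factors, regardless of running time. For $\log p=n^\kappa$ this gives a threshold at $\kappa=1/3$. Above it, all but $p^{o(1)}$ features can be discarded in time $p^{1+o(1)}$. Below it, there are instances in which no feature can be discarded.

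## 1 Introduction

**The Problem Statement.** Consider
$$\min_{\alpha,\beta}\ f(y-Z\alpha-X\beta)+\eta\|\beta\|_1, \tag{1.1}$$
where $X=[x_1\cdots x_p]\in\mathbb R^{n\times p}$ and $\eta>0$. The matrix $Z$ holds the intercept column $\mathbf 1$ and any other unpenalized covariates.

We allow every *Schur-convex* loss $f$ (Setup 1). This includes all M-estimator losses $\sum_i\rho(r_i)$ with convex $\rho$, such as the least-squares, Huber and quantile losses. It also includes all symmetric norms, and many non-convex or discontinuous losses.

Let $\mathcal S\subseteq[p]$ be the set of features that have a nonzero coefficient in some local minimizer of (1.1) with finite value, for some such $f$ and some $\eta$. Following Jalali [Jal20], a *persistent reduction* computes a superset of $\mathcal S$ from $(Z,X,y)$ alone. The other columns can then be deleted for good, even if the loss and $\eta$ are chosen later by looking at the data.

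Jalali gave a persistent reduction for a different class of losses, under a geometric condition and an upper bound on $\eta$. The intended application was the ultra-high dimensional regime $\log p=n^\kappa$, $0<\kappa<1$, of [FL08]. He asked whether the retained set is small enough to be useful and whether the range of $\eta$ can be enlarged.

On incoherent data, that reduction discards nothing. For unit vectors $x_1,\dots,x_p,y$, it keeps $j$ when $x_j-y$ spans an extreme ray of the cone generated by all $x_k-y$. Suppose all pairwise inner products are below $1/3$ in absolute value, as they are for independent random directions when $\log p=o(n)$. Then $\langle x_j+y,\cdot\rangle$ vanishes on $x_j-y$ and is negative on the other generators, so every $j$ is kept. This leaves open whether exact reductions for a broad class of losses can work in that regime.

**The Guarantee.** We answer this question for Schur-convex losses. Our procedure returns a set $\mathcal I\supseteq\mathcal S$ with no restriction on $\eta$ and no probabilistic assumption. Randomness is used only to bound $|\mathcal I|$. For this we take arbitrary columns and an arbitrary signal of norm $O(\sqrt n)$, and add standard Gaussian noise to each (Setup 2). Neither sparsity nor incoherence is assumed.

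**A Special Case of the Main Theorem.**

**Theorem 1 (Main result; simplified).** *Let $p=\lceil\exp(n^\kappa)\rceil$ with $\kappa\in(0,1)$ fixed. Under Setup 2, the following hold with probability tending to one.*

- *If $\kappa>1/3$, Algorithm 1 runs in time $p^{1+o(1)}$ and returns $\mathcal I\supseteq\mathcal S$ with*
$$|\mathcal I|\le\exp\big(n^{(1+\kappa)/4+o(1)}\big)=p^{o(1)}.$$
*There are instances with $|\mathcal S|\ge\exp(n^{(1+\kappa)/4-o(1)})$.*
- *If $\kappa<1/3$, there are instances with $\mathcal S=[p]$.*

**A Persistent Reduction.** Define the dual feasible set
$$P=\{\theta\in\mathbb R^n:\ Z^T\theta=0,\ \|X^T\theta\|_\infty\le1\}.$$
Fix $\varepsilon\in(0,1]$. For a compact convex set $Q\ni0$, put
$$V_Q(y)=\max_{\theta\in P\cap Q}\langle y,\theta\rangle,\qquad A_Q(y)=\{\theta\in P\cap Q:\ (1+\varepsilon)\langle y,\theta\rangle\ge V_Q(y)\}.$$
Given a finite family $\mathcal Q$ of such sets, we keep the features whose constraints touch one of the near-optimal sets:
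$$\mathcal I=\{j:\ |\langle x_j,\theta\rangle|=1\text{ for some }Q\in\mathcal Q\text{ and }\theta\in A_Q(y)\}. \tag{1.2}$$

> **Algorithm 1.** *Input:* $Z,X,y$.
> 1. Set $\varepsilon=(\log n)^2/\sqrt{n\log p}$, $a_0=1/\max_j\|x_j\|_2$, and $a_1=\max\{a_0,\ \sqrt n\max_{\theta\in P}\|\theta\|_\infty\}$.
> 2. Let $\mathcal Q$ be the family of permutahedra given by Proposition 6 for $(\varepsilon,a_0,a_1)$.
> 3. Return the set (1.2), computed as in Section 3.

**Main Contributions.** (i) We give an optimality certificate that does not mention the loss. It replaces the class of losses by a family of permutahedra with $\log|\mathcal Q|\approx\varepsilon^{-1/2}$. (ii) We show that the noise limits each $A_Q(y)$ to touching about $\exp(\sqrt{\varepsilon n\log p})$ constraints. The argument needs no curvature and no bound on the diameter of $A_Q(y)$. Balancing the two exponents gives $(n\log p)^{1/4}$. (iii) We construct instances in which $\mathcal S$ itself is this large, using only differentiable, strongly convex M-estimator losses.

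**Practicality and Applicability.**

⋄ Some restriction on the loss is necessary. Suppose $Z=\mathbf 1$, the data are centered, and the columns are pairwise non-parallel unit vectors. If $\langle x_j,y\rangle\ne0$, some positive definite matrix $H$ satisfies $Hy=\pm x_j$. Feature $j$ is then the first to be selected under the loss $r^THr$. We exclude such losses by requiring that all samples be treated alike.

⋄ The results are asymptotic, and Algorithm 1 is not proposed as a practical method at moderate $n$. For the smaller class of all $\ell_q$ and quantile losses, the same method keeps only $\mathrm{poly}(n,\log p)$ features on both sides of the threshold (Corollary 4).

## 2 The Main Results

### 2.1 Preliminaries

Throughout, $n$ is sufficiently large, $n\le p\le e^n$, and
$$L=\log n,\qquad \Delta=(n\log p)^{1/4},\qquad s=\sqrt{2\log(2p)}.$$
Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $p$. The positive constants $c,C$ depend at most on the constant $B$ of Setup 2. We write $\|\cdot\|$ for the Euclidean norm and call the $2p$ vectors $\pm x_j$ *signed columns*.

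The *permutahedron* $\Pi(v)$ is the convex hull of all coordinate permutations of $v$. For $v\perp\mathbf 1$, it contains $0$. The *Lorenz curve* $\Lambda_v$ of such a vector is the piecewise linear function on $[0,n]$ whose value at an integer $k$ is the sum of the $k$ largest entries of $v$. It is concave and vanishes at $0$ and $n$. Conversely, every such function with integer breakpoints is a Lorenz curve. We use the classical description of majorization [MOA11]: for $v,v'\perp\mathbf 1$,
$$v'\in\Pi(v)\iff\Lambda_{v'}\le\Lambda_v. \tag{2.1}$$

We also need a standard change of measure.

**Lemma 2.** *Let $\xi$ be a standard Gaussian vector, $F$ a Borel set, and $\|v\|\le w$. Then*
$$\mathbb P(\xi+v\in F)\le\tfrac1{2p}+e^{ws+w^2/2}\,\mathbb P(\xi\in F).$$

*Proof.* The density of $\xi+v$ relative to that of $\xi$ is $\exp(\langle v,z\rangle-\|v\|^2/2)$ at the point $z$. It is at most $e^{ws+w^2/2}$ where $\langle v,z\rangle\le\|v\|^2+s\|v\|$. The vector $\xi+v$ falls outside this set with probability at most $e^{-s^2/2}=1/(2p)$. ∎

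### 2.2 The Assumptions and the Main Theorem

**Setup 1 (Loss).** The function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is Schur-convex: $f(r')\le f(r)$ whenever $r'\in\Pi(r)$.

Every permutation-invariant quasi-convex function qualifies. No continuity is required.

**Setup 2 (Data).** Fix $B\ge1$. The columns are $x_j=\bar x_j+g_j$, where $\|\bar x_j\|\le B\sqrt n$, the $\bar x_j$ are deterministic, and the $g_j$ are independent $N(0,I_n)$ vectors. The response is $y=\mu+\xi$, where $\|\mu\|\le B\sqrt n$ and $\xi\sim N(0,I_n)$ is independent of $X$. Both $\mu$ and $Z$ may be arbitrary functions of $X$, provided $\mathbf 1$ is a column of $Z$.

**Theorem 3 (Main Theorem).** *Let $\mathcal I$ be the output of Algorithm 1.*

1. *(Exactness.) If $X\neq0$ and $[Z\ X]$ has rank $n$, then $\mathcal S\subseteq\mathcal I$ for every $y$.*
2. *(Size.) Under Setup 2, with probability at least $1-3e^{-n}-e^{-\Delta}$,*
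$$|\mathcal I|\le\exp\big(C(n\log p)^{1/4}\log n\big).$$
3. *(Optimality.) For every $p\in[n,e^n]$ there is an instance of Setup 2 with $B=1$ in which, with probability $1-o(1)$,*
$$|\mathcal S|\ge\min\Big\{p,\ \exp\big(c(n\log p)^{1/4}/\log^3n\big)\Big\}.$$
*If $\log p\le c(n/\log n)^{1/3}$, there is such an instance with $Z=\mathbf 1$ and $\mathcal S=[p]$.*

*Proof.* *Part 1.* Let $j\in\mathcal S$. Proposition 5 gives $\theta\in P$ with $|\langle x_j,\theta\rangle|=1$ that maximizes $\langle y,\cdot\rangle$ over $P\cap\Pi(\theta)$. In particular $\theta\perp\mathbf 1$ and $a_0\le\|\theta\|\le a_1$. Proposition 6 gives $Q\in\mathcal Q$ with $\Pi(\theta)\subseteq Q\subseteq(1+\varepsilon)\Pi(\theta)$.

If $\theta'\in P\cap Q$, then $\theta'/(1+\varepsilon)\in P\cap\Pi(\theta)$, so $\langle y,\theta'\rangle\le(1+\varepsilon)\langle y,\theta\rangle$. Hence $\theta\in A_Q(y)$ and $j\in\mathcal I$.

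*Part 2.* We may assume $\Delta L<\log p$, since otherwise the bound is trivial. Put $\gamma=\sqrt{\varepsilon n}\ge1$. Then
$$\varepsilon^{-1/2}L^2=\gamma\sqrt{\log p}=\Delta L,\qquad\gamma^2\le\Delta L.$$
Condition on a design satisfying the conclusions of Lemma 8. The family $\mathcal Q$ does not depend on $y$, and $a_1/a_0\le Cn$. So Proposition 6 gives $\log|\mathcal Q|\le C\Delta L$.

In the notation of Proposition 7, Lemma 8 gives $\log M(\gamma)\le C\Delta L$ and $w\le C\varepsilon n/\gamma=C\gamma$. Hence $\mathbb E_\xi|\mathcal I|\le e^{C\Delta L}$, and Markov's inequality gives the claim.

*Part 3.* If $\log p\ge n^{1/3}L^4$, apply Proposition 11. Otherwise $\Delta\le n^{1/3}L$, and we apply Proposition 10 with $h=\lfloor n^{1/3}/(100L^2)\rfloor\ge c\Delta/L^3$. For the last assertion, apply Proposition 10 with $h=\lfloor(10^{-4}n/L)^{1/3}\rfloor$ and $\log p\le h/20$. ∎

Theorem 1 follows from Theorem 3 and the operation count in Section 3.

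### 2.3 Corollaries and Special Cases

**Correlated Gaussian designs.** Suppose the rows of $X$ are independent $N(0,\Sigma)$ vectors with $\Sigma\succeq I$ and $\max_j\Sigma_{jj}\le B^2/9$. Write $X=\bar X+G$ with independent summands, where $\bar X$ has rows $N(0,\Sigma-I)$. All columns of $\bar X$ have norm at most $B\sqrt n$ except with probability $e^{-n}$. So Part 2 applies after conditioning on $\bar X$.

**Parametric families.** Smaller classes of losses need smaller families $\mathcal Q$.

**Corollary 4.** *Consider all nondecreasing functions of $\|r\|_q$, $1\le q\le\infty$, and of the quantile losses with level $u\in[1/n,1-1/n]$. For suitable $\mathcal Q$ and $\varepsilon$, the set (1.2) contains the supports of all minimizers of finite value, for all these losses and all $\eta$. Under Setup 2, with probability at least $1-3e^{-n}$ over $X$,*
$$\mathbb E_\xi|\mathcal I|\le Cn^3(\log p)^2(\log n)^3 .$$

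*Proof.* Each loss is a nondecreasing function of the support function $h_K$ of a body $K$, which is a dual $\ell_q$ ball or a box $[u-1,u]^n$. A minimizer with residual $r$ minimizes $\|\beta'\|_1$ among all fits whose residual $r'$ satisfies $h_K(r')\le h_K(r)$.

This program has a Lagrange multiplier, by Slater's condition and the rank assumption if $r\ne0$, and by linear programming duality if $r=0$. So there is $\theta\in P$ with $X^T\theta\in\partial\|\beta\|_1$ that maximizes $\langle r,\cdot\rangle$ over $tK$, where $t$ is the gauge of $\theta$ with respect to $K$. By the computation (4.1) below, $\theta$ maximizes $\langle y,\cdot\rangle$ over $P\cap tK$. If $\beta\ne0$, then $a_0/n\le t\le na_1$.

Discretize $1/q$ with step $c\varepsilon/L$, and discretize $\log\frac u{1-u}$ and $\log t$ with step $c\varepsilon$. The resulting family contains a set $Q$ with $tK\subseteq Q\subseteq(1+\varepsilon)tK$. Exactness follows as in Part 1.

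For the size, take $\varepsilon=1/(n\log p)$ and $\gamma=1/\sqrt{\log p}$. The bound is trivial if $p\le CnL$. Otherwise Lemma 8 gives $|\mathcal Q|\le C\varepsilon^{-2}L^2$, $M(\gamma)\le CnL$ and $w\le C\gamma$. Apply Proposition 7. ∎

## 3 Identifying the Retained Features

We compute (1.2) with Clarkson's output-sensitive method [Cla94], which is also the subroutine used in [Jal20].

Fix $Q\in\mathcal Q$. A permutahedron is a linear image of the set of doubly stochastic matrices. Thus $V_Q(y)$ and a maximizer $\theta_0$ are given by one linear program with $O(n^2)$ variables. The randomized algorithm of [Cla95] solves it using $\mathrm{poly}(n,\log p)$ passes over the columns and as many programs of size $\mathrm{poly}(n)$. The same holds for the $n$ programs that determine $a_1$.

Maintain a list $J$ of signed columns known to be tight somewhere on $A_Q(y)$, initially empty. For an undecided signed column $x$, maximize $\langle x,\theta\rangle$ subject to
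$$\theta\in Q,\qquad Z^T\theta=0,\qquad(1+\varepsilon)\langle y,\theta\rangle\ge V_Q(y),\qquad\langle x',\theta\rangle\le1\ \ (x'\in J).$$
The feasible set contains $A_Q(y)$, so $x$ can be dismissed if the value is below $1$. Otherwise, move from $\theta_0$ toward the maximizer and stop as soon as a signed column outside $J$ is tight. The stopping point lies in $A_Q(y)$, so that column is added to $J$.

Each program decides one signed column. Hence each $Q$ requires at most $2p$ programs of size $\mathrm{poly}(n,|\mathcal I|)$ and at most $2|\mathcal I|$ further passes. Counting a linear program of size $m$ as $\mathrm{poly}(m)$ operations, the total cost is
$$p\cdot|\mathcal Q|\cdot\mathrm{poly}(n,|\mathcal I|).$$
Under Setup 2 this is $p\,e^{O(\Delta L)}$ with high probability.

## 4 The Three Main Ingredients of the Upper Bound

The first ingredient removes the loss from the optimality conditions.

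**Proposition 5.** *Let $f$ satisfy Setup 1, and let $(\alpha,\beta)$ be a local minimizer of (1.1) with finite value. Then there is $\theta\in P$ that maximizes $\langle y,\cdot\rangle$ over $P\cap\Pi(\theta)$ and satisfies $|\langle x_j,\theta\rangle|=1$ whenever $\beta_j\ne0$.*

*Proof.* Let $r=y-Z\alpha-X\beta$. We claim that $(\alpha,\beta)$ solves the linear program
$$\min\{\|\beta'\|_1:\ y-Z\alpha'-X\beta'\in\Pi(r)\}.$$
Otherwise, a small step toward a better feasible point would decrease the penalty without increasing the loss.

Linear programming duality gives $\theta$ with $Z^T\theta=0$, $X^T\theta\in\partial\|\beta\|_1$, and $\langle\theta,r'\rangle\le\langle\theta,r\rangle$ for all $r'\in\Pi(r)$. The last condition says that no permutation of $r$ increases $\langle\theta,r\rangle$. Equivalently, no permutation of $\theta$ does. So for every $\theta'\in P\cap\Pi(\theta)$,
$$\langle y,\theta'\rangle=\langle r,\theta'\rangle+\langle\beta,X^T\theta'\rangle\le\langle r,\theta\rangle+\|\beta\|_1=\langle y,\theta\rangle. \tag{4.1}$$
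∎

The second ingredient is a net of permutahedra. The exponent $1/2$ is that of the metric entropy of concave functions [Bro76]. We need a version with relative error.

**Proposition 6.** *For $\varepsilon\in(0,1]$ and $0<a_0\le a_1$, there is an explicit family $\mathcal Q$ of permutahedra in $\mathbf 1^\perp$ with*
$$\log|\mathcal Q|\le C\varepsilon^{-1/2}L\,\log\big(n\varepsilon^{-1}\log(3a_1/a_0)\big)$$
*and the following property. For every $\theta\perp\mathbf 1$ with $a_0\le\|\theta\|\le a_1$, some $Q\in\mathcal Q$ satisfies $\Pi(\theta)\subseteq Q\subseteq(1+\varepsilon)\Pi(\theta)$.*

*Proof.* Put $\Lambda=\Lambda_\theta$, $\delta=\varepsilon/3$ and $k=\lceil\delta^{-1/2}\rceil$. By doubling from both ends, partition $[1,n-1]$ into $O(L)$ intervals $[u,v]$ with integer endpoints and $v-u\le\min\{u,n-v\}$.

Fix one interval, and let $m=\min\{\Lambda(u),\Lambda(v)\}$ be the minimum of $\Lambda$ on it. By concavity and $\Lambda(0)=\Lambda(n)=0$, both $\Lambda(u)$ and $\Lambda(v)$ are at most $2m$. The slopes on $[u,v]$ lie between $-\Lambda(v)/(n-v)$ and $\Lambda(u)/u$, so their absolute values are at most $2m/(v-u)$.

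We can therefore cut $[u,v]$ into at most $2k$ pieces, each of length at most $(v-u)/k$, inside which the slope varies by at most $4m/(k(v-u))$. On a piece, $\Lambda$ exceeds its chord by at most a quarter of the product of these two numbers, which is $m/k^2\le\delta m$.

Replace each cut point by its floor and ceiling. This does not lower the piecewise linear interpolant, because $\Lambda$ is linear between consecutive integers. We obtain $O(kL)$ integer knots such that the interpolant through them and the endpoints $0,n$ is at least $(1-\delta)\Lambda$.

At each knot, round $\Lambda/(1-\delta)$ up to an integer power of $1+\delta$. The least concave majorant of these points, together with $(0,0)$ and $(n,0)$, is a Lorenz curve between $\Lambda$ and $\frac{1+\delta}{1-\delta}\Lambda\le(1+\varepsilon)\Lambda$. By (2.1), its permutahedron has the required property.

Finally, $\max\Lambda=\|\theta\|_1/2$, so concavity places $\Lambda(1),\dots,\Lambda(n-1)$ in $[a_0/(2n),\sqrt n\,a_1]$. Each knot thus has at most $n$ positions and $C\varepsilon^{-1}\log(na_1/a_0)$ rounded values. Let $\mathcal Q$ consist of the permutahedra arising from all these choices. ∎

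The third ingredient bounds the size of (1.2) for a fixed design. The relevant geometric quantity counts the columns within distance $\gamma$ of a supporting hyperplane of $\operatorname{conv}\{\pm x_j\}$:
$$M(\gamma)=\max_{\|v\|=1}\#\big\{j:\ |\langle x_j,v\rangle|\ge\|X^Tv\|_\infty-\gamma\big\}.$$

**Proposition 7.** *Fix $Z,X,\mu$, numbers $\varepsilon,\gamma>0$, and a finite family $\mathcal Q$ of compact convex sets containing $0$. Let $y=\mu+\xi$ with $\xi\sim N(0,I_n)$, and put*
$$Y=\|\mu\|+\sqrt n+s,\qquad w=\frac{\varepsilon Y}{\gamma}\max_j\|x_j\|.$$
*Then the set (1.2) satisfies $\mathbb E|\mathcal I|\le4\,|\mathcal Q|\,M(\gamma)\,e^{ws+w^2/2}$.*

A column that is tight somewhere on $A_Q(y)$ need not be nearly tight at the optimum. The proof shows that it becomes so after a small shift of $y$ in the direction of that column. The noise makes such a shift hard to detect.

*Proof.* Let $\theta_Q(z)$ be the maximizer of $\langle z,\cdot\rangle$ over $P\cap Q$ with the least norm. For a signed column $x$, define
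$$F_{Q,x}=\{z\in\mathbb R^n:\ \langle x,\theta_Q(z)\rangle\ge1-\gamma\|\theta_Q(z)\|\}.$$
If $z\in F_{Q,x}$, then $\theta_Q(z)\ne0$. Since $\theta_Q(z)\in P$, its direction $v$ satisfies $\langle x,v\rangle\ge\|X^Tv\|_\infty-\gamma$. So for a given $Q$, each $z$ lies in at most $2M(\gamma)$ of these sets, and
$$\sum_x\mathbb P(y\in F_{Q,x})\le2M(\gamma). \tag{4.2}$$

Let $\tau=\varepsilon Y/\gamma$. Suppose $\|y\|\le Y$, and suppose $\langle x,\theta\rangle=1$ for some $\theta\in A_Q(y)$. Put $\theta'=\theta_Q(y+\tau x)$. The optimality of $\theta'$ and the near-optimality of $\theta$ give
$$\langle y,\theta'\rangle+\tau\langle x,\theta'\rangle\ge\langle y,\theta\rangle+\tau\ge\frac{\langle y,\theta'\rangle}{1+\varepsilon}+\tau .$$
Therefore
$$\tau(1-\langle x,\theta'\rangle)\le\tfrac{\varepsilon}{1+\varepsilon}\langle y,\theta'\rangle\le\varepsilon Y\|\theta'\|=\tau\gamma\|\theta'\|,$$
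which means that $y+\tau x\in F_{Q,x}$.

By Gaussian concentration, $\mathbb P(\|y\|>Y)\le1/(2p)$. Since $\|\tau x\|\le w$, Lemma 2 and (4.2) yield
$$\mathbb E|\mathcal I|\le\tfrac12+\sum_{Q}\sum_x\mathbb P(y+\tau x\in F_{Q,x})\le\tfrac12+|\mathcal Q|\big(1+2M(\gamma)e^{ws+w^2/2}\big).$$
The claim follows because $M(\gamma)\ge1$. ∎

It remains to estimate $M(\gamma)$ for perturbed designs.

**Lemma 8.** *There is a number $K\le CnL$ with the following property. Under Setup 2, if $p\ge25K$ and $\gamma\ge1/n$ is fixed, then with probability at least $1-3e^{-n}$,*
$$\max_j\|x_j\|\le(B+3)\sqrt n,\qquad\max_{\theta\in P}\|\theta\|\le1,\qquad M(\gamma)\le5Ke^{3\gamma s+9\gamma^2/2}.$$

*Proof.* The first inequality fails with probability at most $pe^{-2n}\le e^{-n}$. Take a $\delta$-net of the unit sphere with $\delta=1/((B+3)n^{3/2})$ and at most $(3/\delta)^n$ points. Put $K=n+n\log(3/\delta)$.

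For a net point $v$, the variables $\langle x_j,v\rangle$ are independent Gaussians of variance one. Choose $t$ with $\sum_j\mathbb P(|\langle x_j,v\rangle|>t)=K$. Each summand exceeds $1/25$ at $t=2$, so $t\ge2$. By independence,
$$\mathbb P(\|X^Tv\|_\infty\le t)\le e^{-K}.$$
Let $N_v$ count the indices with $|\langle x_j,v\rangle|>t-3\gamma$. Applying Lemma 2 to each signed column gives $\mathbb EN_v\le1+Ke^{3\gamma s+9\gamma^2/2}$. Also $\mathbb Ee^{N_v}\le e^{(e-1)\mathbb EN_v}$, so
$$\mathbb P(N_v\ge2\mathbb EN_v+K)\le e^{-K}.$$

With probability at least $1-2e^{-n}$, neither displayed event occurs at any net point. When the first inequality of the lemma holds, replacing a unit vector by its nearest net point changes each inner product with a column by at most $1/n\le\gamma$. Hence $M(\gamma)\le\max_vN_v$, which gives the third inequality. Moreover $\|X^Tv\|_\infty\ge1$ for every unit vector $v$, which gives the second. ∎

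## 5 The Matching Lower Bounds

Both constructions use a converse to Proposition 5. Write $\theta^c$ for $\theta$ with its mean subtracted from each entry. Call $\theta$ *admissible* if $Z^T\theta^c=0$ and there is $r\in y+\operatorname{col}(Z)$ such that
$$\theta_i>\theta_k\ \Longrightarrow\ r_i>r_k\qquad\text{for all }i,k. \tag{5.1}$$

**Lemma 9.** *Suppose $\theta$ is admissible and $j$ is the unique maximizer of $|\langle x_k,\theta^c\rangle|$ over $k\in[p]$. Then for some $\eta$ and some differentiable, strongly convex $\rho$, every solution of (1.1) with $f(r)=\sum_i\rho(r_i)$ has support $\{j\}$. In particular, $j\in\mathcal S$.*

*Proof.* By (5.1), there is a nondecreasing Lipschitz function $\psi$ with $\psi(r_i)=\theta^c_i$ for all $i$. Let $\rho'(t)=\psi(t)+\delta t$ with $\delta>0$, and let $r^\delta$ minimize $f$ over $y+\operatorname{col}(Z)$. Both $\theta^c$ and $\nabla f(r^\delta)=\psi(r^\delta)+\delta r^\delta$ are orthogonal to $r^\delta-r$. Hence
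$$\|\psi(r^\delta)-\theta^c\|^2\le\operatorname{Lip}(\psi)\,\langle\psi(r^\delta)-\theta^c,\,r^\delta-r\rangle=\operatorname{Lip}(\psi)\,\delta\,\langle r^\delta,r-r^\delta\rangle .$$
This gives $\|r^\delta\|\le\|r\|$, and then $\nabla f(r^\delta)\to\theta^c$ as $\delta\to0$. Fix $\delta$ so small that $j$ is the unique maximizer of $|\langle x_k,\nabla f(r^\delta)\rangle|$, and call the maximum $\eta_0$.

For $\eta<\eta_0$, solutions exist and have $\beta\ne0$. If $\hat r$ is the optimal residual, strong convexity and the optimality conditions give $\delta\|\hat r-r^\delta\|^2\le(\eta_0-\eta)\|\beta\|_1$. As $\eta\uparrow\eta_0$, the norm $\|\beta\|_1$ stays bounded because $f$ is bounded below, so $\hat r\to r^\delta$. For $\eta$ near $\eta_0$, only $k=j$ can then satisfy $|\langle x_k,\nabla f(\hat r)\rangle|=\eta$. ∎

### 5.1 Up to the Threshold

A signal of norm $\sqrt n$ can fix the order of about $n^{1/3}$ responses despite the noise. The loss can then encode a binary word on these samples.

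**Proposition 10.** *Let $h\ge1$ be an integer with $h^3L\le10^{-4}n$ and $h^2\log p\le10^{-4}n$. There is an instance of Setup 2 with $B=1$ and $Z=\mathbf 1$ in which $|\mathcal S|\ge N:=\min\{p,\lfloor e^{h/20}\rfloor\}$ with probability at least $1-4/n$.*

*Proof.* Let $\mu_i=5i\sqrt L$ for $i\le3h$, and $\mu_i=0$ otherwise. Then $\|\mu\|^2\le675h^3L\le n$. With probability at least $1-2/n$ we have $\|\xi\|_\infty\le2\sqrt L$, and so
$$y_{3h}>\dots>y_1>\max_{i>3h}y_i.$$

For $b\in[h]$, put $d_b=e_{3b-2}-2e_{3b-1}+e_{3b}$. Choose $\sigma^1,\dots,\sigma^N\in\{\pm1\}^h$ with $|\langle\sigma^j,\sigma^k\rangle|\le h/2$ for $j\ne k$. Such vectors exist, since by Hoeffding's inequality a random choice fails with probability at most $N^2e^{-h/8}<1$. For $j\le N$, define
$$\theta^j=\sum_{i\le3h}3i\,e_i+\sum_b\sigma^j_bd_b,\qquad\bar x_j=\sqrt{\frac n{6h}}\sum_b\sigma^j_bd_b .$$
Then $\|\bar x_j\|=\sqrt n$. Let $\bar x_j=0$ for $j>N$.

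The first $3h$ entries of $\theta^j$ are positive and nondecreasing, and the others vanish. So $\theta^j$ is admissible with $r=y$. Also $\|\theta^j\|\le20h^{3/2}$.

Each $d_b$ is orthogonal to $\mathbf 1$ and to $\sum_{i\le3h}ie_i$. Hence $\langle\bar x_k,(\theta^j)^c\rangle$ equals $\sqrt{6nh}$ for $k=j$, and is at most half as large in absolute value for $k\ne j$. With probability at least $1-2/p$, for all $j$ and $k$,
$$|\langle g_k,(\theta^j)^c\rangle|\le20h^{3/2}\sqrt{6\log p}<\tfrac14\sqrt{6nh}.$$
Lemma 9 now gives $j\in\mathcal S$ for every $j\le N$. ∎

### 5.2 Above the Threshold

For longer words, the noise scrambles the order of the encoding samples. We therefore link each of them, through an unpenalized covariate, to a group of auxiliary samples. A small change in the loss flips the sign of one residual in the group, and the columns detect these signs.

**Proposition 11.** *If $n^{1/3}L^4\le\log p\le n$, there is an instance of Setup 2 with $B=1$ and at most $\sqrt n$ columns in $Z$ in which $|\mathcal S|\ge\exp(c\Delta/L^2)$ with probability $1-o(1)$.*

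*Proof.* **Step 1: the instance.** Put
$$h=\Big\lfloor\frac{\Delta}{L^2}\Big\rfloor,\quad W=\Big\lfloor\frac{\log p}{hL^3}\Big\rfloor,\quad D=hW,\quad\lambda=\frac1{\sqrt W},\quad T=\frac14\sqrt{\frac nh},\quad m=\Big\lfloor\frac n{100L}\Big\rfloor .$$
The range of $p$ gives
$$W\ge L^2-1,\qquad\frac{\log p}{2L^3}\le D\le\frac{\log p}{L^3}\le\frac n{L^3},\qquad\frac{\sqrt W}T=4\sqrt{\frac Dn}=o(1).$$

Among the $n$ samples, designate $h$ *controls*, indexed by $b\in[h]$, and $D$ *switches*, indexed by $(b,i)\in[h]\times[W]$. Designate also two *reference blocks* $R_+,R_-$ of $m$ samples each. All these sets are disjoint.

On the controls, let the $\mu_b$ be independent and uniform on $[T,2T]$; we fix their values at the end. Let $\mu=\pm4\sqrt L$ on $R_\pm$, and $\mu=0$ elsewhere. Then $\|\mu\|^2\le4hT^2+32mL\le n$. Define
$$u_0=\frac{\mathbf 1_{R_+}+\mathbf 1_{R_-}}{2m},\qquad u_1=\frac{\mathbf 1_{R_+}-\mathbf 1_{R_-}}{2m},$$
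$$z_b=e_b+\lambda\sum_{i}e_{(b,i)}-(1+\sqrt W)u_0-\mu_bu_1 .$$
Let $Z=[\mathbf 1\ z_1\cdots z_h]$. Note that $z_b\perp\mathbf 1$.

A *type* is a sign vector $\sigma\in\{\pm1\}^D$ indexed by the switches. Distribute the types among the $p$ columns as evenly as possible, so that each type has at least $\sqrt p$ columns. A column of type $\sigma$ has mean
$$\bar x_j=\frac12\sqrt{\frac nD}\sum_{b,i}\sigma_{(b,i)}\,(e_{(b,i)}-u_0).$$
This vector is orthogonal to $\mathbf 1$, and $\|\bar x_j\|^2\le\frac n{4D}\big(D+\frac{D^2}{2m}\big)\le n$.

**Step 2: candidate vectors.** With probability $1-o(1)$, the noise has three properties:

- its entries are distinct;
- $\|\xi\|_\infty\le2\sqrt L$;
- for each $b$, every point of $[-2,2]$ is within $100L/W$ of some $\xi_{(b,i)}$.

To check the last one, partition $[-2,2]$ into at most $W$ intervals with lengths between $50L/W$ and $100L/W$. The Gaussian density exceeds $1/20$ on $[-2,2]$, so a given group misses a given interval with probability at most $n^{-2}$. There are at most $D\le n$ pairs of a group and an interval.

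Fix such a $\xi$. Choose $\omega\in(0,L/W)$, depending only on $\xi$, smaller than half the least distance between two entries of $\xi$. Put
$$\chi(t)=\max\{-1,\min\{1,t/\omega\}\},\qquad G_b(a)=\lambda\sum_i\chi(\xi_{(b,i)}-\lambda a).$$
The function $G_b$ is continuous and nonincreasing, with $|G_b|\le\sqrt W$.

For $\alpha\in[-3\sqrt W,3\sqrt W]^h$, let $r=y-\sum_b\alpha_bz_b$. Thus $r_b=\mu_b+\xi_b-\alpha_b$ and $r_{(b,i)}=\xi_{(b,i)}-\lambda\alpha_b$. Define $\theta$ by
$$\theta_b=\mu_b-G_b(\alpha_b)\ \text{ on the controls},\qquad\theta_k=\chi(r_k)\ \text{ on all other samples}.$$

On the reference blocks, the entries of $r$ and $y$ differ by at most
$$\frac{3h\sqrt W\,(1+\sqrt W+2T)}{2m}=O\big(L\sqrt{D/n}\big)=o(1).$$
So $\theta=\pm1$ on $R_\pm$, which gives $\langle u_0,\theta\rangle=0$ and $\langle u_1,\theta\rangle=1$. It follows that $\langle z_b,\theta\rangle=\theta_b+G_b(\alpha_b)-\mu_b=0$. Hence $Z^T\theta^c=0$. Also $\|\theta\|^2\le n+9hT^2\le2n$.

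On the controls, $r_b$ and $\theta_b$ are at least $T-4\sqrt W$. On the other samples, $r_k\le7\sqrt L$ and $\theta_k\le1$, and $\theta_k$ is a nondecreasing function of $r_k$. Therefore $\theta$ is admissible as soon as (5.1) holds for pairs of controls.

**Step 3: many admissible vectors.** Let $a_b$ be the root of $\xi_b-a+G_b(a)=0$. It satisfies $|a_b|\le2\sqrt W$. The choice $\alpha_b=a_b$ gives
$$r_b=\theta_b=t_b:=\mu_b+\xi_b-a_b .$$

Call the switch in group $b$ whose noise is nearest to $\lambda a_b\in[-2,2]$ *distinguished*. Denote its noise by $\xi_b^*$, and put $a_b^\pm=(\xi_b^*\mp\omega)/\lambda$. At $\alpha_b=a_b^\pm$, the entry of $\theta$ at the distinguished switch is $\pm1$. By the choice of $\omega$, every other switch in the group has the same entry at $a_b$, $a_b^+$ and $a_b^-$. Consequently, with $\ell=101L/\sqrt W\le\sqrt W$,
$$|a_b^\pm-a_b|\le\ell,\qquad|G_b(a_b^\pm)-G_b(a_b)|\le2\lambda\le\ell .$$
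So at $\alpha_b=a_b^\pm$, both $r_b$ and $\theta_b$ are within $\ell$ of $t_b$.

Call $b$ *isolated* if $|t_b-t_{b'}|>2\ell$ for all $b'\ne b$. The differences $t_b-\mu_b$ depend only on $\xi$. Over the choice of $\mu$, a given $b$ therefore fails to be isolated with probability at most
$$\frac{4\ell h}T=O\Big(\frac{Lh^2}{\sqrt{nD}}\Big)=O(L^{-3/2}).$$
By Markov's inequality, at least $h/2$ controls are isolated with probability $1-o(1)$. Fix such a $\mu$.

A *word* assigns a sign to each isolated control. Given a word, take $\alpha_b=a_b^\pm$ accordingly for isolated $b$, and $\alpha_b=a_b$ for the others. Two non-isolated controls satisfy (5.1) because $r$ and $\theta$ agree on them. A pair that includes an isolated control is strictly ordered in both $r$ and $\theta$ in the same way as in $t$. So every word yields an admissible $\theta$, and this vector does not depend on $g_1,\dots,g_p$.

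**Step 4: different words select different columns.** Fix a word and its vector $\theta$. If $x_j$ has type $\sigma$, give $-x_j$ the type $-\sigma$. The numbers of signed columns of any two types differ by a factor of at most two.

Define the *score* of a signed column $x$ as $\langle x,\theta^c\rangle/\|\theta^c\|$. For type $\sigma$, the score is Gaussian with variance one and mean
$$\nu\sum_{b,i}\sigma_{(b,i)}\theta_{(b,i)},\qquad\text{where }\ \nu=\frac{\sqrt{n/D}}{2\|\theta^c\|}\ge\frac1{3\sqrt D}.$$
Call a type, and each signed column of that type, *correct* if it agrees with the word at the distinguished switches of all isolated controls. At most one of $\pm x_j$ is correct, so the scores of the correct signed columns are independent.

Choose $t$ so that the expected number of correct signed columns with score above $t$ equals $L$. At least one of them has score above $t$ with probability at least $1-e^{-L}$.

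Let $\bar\Phi$ be the Gaussian tail function. If a correct type has mean score $\bar t$, then $\sqrt p\,\bar\Phi(t-\bar t)\le L$, which forces $t-\bar t\ge\frac12\sqrt{\log p}$. Every incorrect type arises from a unique correct type by flipping $k\ge1$ distinguished switches of isolated controls. This lowers the mean score by $2\nu k$. Since $\bar\Phi(u+v)\le e^{-uv}\bar\Phi(u)$ for $u,v\ge0$, the expected number of incorrect signed columns with score above $t$ is at most
$$2L\sum_{k\ge1}h^ke^{-k\nu\sqrt{\log p}}\le2L\sum_{k\ge1}\big(ne^{-L^{3/2}/3}\big)^k=o(1).$$
Thus, with probability $1-o(1)$, the signed column with the highest score is correct. It is almost surely unique, so its index belongs to $\mathcal S$ by Lemma 9.

By Markov's inequality, with probability $1-o(1)$ this happens for at least half of all words. There are at least $2^{h/2}$ words, and each signed column is correct for exactly one of them. Hence $|\mathcal S|\ge2^{h/2}/4$.

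The failure probability is $o(1)$ jointly over $\mu$, $\xi$ and the $g_j$. By averaging, the same bound holds for some fixed $\mu$, which also fixes $Z$. ∎

## 6 Discussions

### 6.1 Future Directions

Theorem 3 leaves a factor $\log^4n$ between the two exponents. The location of the threshold holds with only an intercept, but Proposition 11 uses further unpenalized covariates, and we do not know whether they are needed. Our lower bounds concern the worst case over the means in Setup 2. For centered independent columns, $\mathcal S$ may be much smaller.

### 6.2 Connections

⋄ *Persistent reductions.* The notion, the question of size, and the use of output-sensitive redundancy removal in this setting come from [Jal20]. The two classes of losses are incomparable. Jalali's class contains losses that are not permutation-invariant, but it imposes conditions on growth, regularity, $\eta$ and the position of the data.

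⋄ *Safe screening.* Discarding features whose constraints miss a region known to contain the dual solution goes back to [EVR12]; see also [NFGS17]. Those rules treat a given loss. The closest extension we know is distributionally robust screening [H+24, H+26], which is safe simultaneously over a range of sample reweightings of one loss. The feature rule of [H+26] uses a duality-gap ball and requires a smooth loss. We know of no earlier size guarantee for a rule that is safe for all convex M-estimators at once.

⋄ *Sure screening.* The methods of [FL08] retain the true support of a sparse model with high probability. Our reduction preserves the solutions of the optimization problems themselves, and its correctness is deterministic.

⋄ *Symmetric norms.* Majorization and sparsified ordered norms have been used to approximate all symmetric norms at once [CS19, GMS23], and Proposition 6 is in that spirit. Those works approximate objective values. Here the net is applied in the dual space, and Proposition 7 turns approximate values into a bound on exact supports.

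⋄ *Smoothed analysis.* Setup 2 follows the approach of [ST04]. Using noise to limit the number of optimal or near-optimal solutions is a theme of [BV04, MO11]. For the squared loss alone, the regularization path can be exponentially long [MY12], while polynomial smoothed bounds appear in [LS18, Sha26]. Those bounds grow polynomially with the number of features, so they do not give a reduction when $p\gg n$.
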